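\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\eu}{\mathrm{e}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A Sharp Gap-Free $\sin\Theta$ Theorem and Iterative Refinement\\ for Non-Hermitian Eigendecompositions with Random Spectra}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how inaccurate an eigendecomposition may be and still allow refinement, when the approximate eigenvalues are random and the error matrix is arbitrary but independent of them. Write $\widehat V^{-1}A\widehat V=\widehat D+Y$. The $n$ diagonal entries of $\widehat D$ are independent, with planar densities at most $1/(\pi\sigma^2)$ and sub-Gaussian tails on the scale $\sigma$. Let $L=\min\{\ln n,\eu\ln\Delta\}$, where $\Delta$ bounds the number of nonzeros in each row and column of $Y$. Suppose that $\|Y\|_2\le\theta\sigma/\sqrt L$, that $\theta<\vartheta<1$ are fixed, and that $L$ is large. Then, apart from an expected fraction $\mathcal O(L^{-1}\ln L)$, each approximate eigenvector satisfies $\sin\Theta<\vartheta$, where $\Theta$ is its angle to an exact eigenvector in the basis $\widehat V$. A safeguarded Newton iteration converges to these eigenpairs in exact arithmetic, at $\mathcal O(n^3)$ operations per sweep. No eigenvalue gap enters, although typical gaps can be of order $\sigma/\sqrt n$. The angle bound is optimal for dense errors. The threshold $\theta=1$ is sharp for dense errors, and also for large fixed $\Delta$. Below it the eigenvector condition number of $\widehat D+Y$ is at most $n^6$ with high probability, whereas above it a dense error can raise this number to $\exp(n^\alpha)$ for some $\alpha>0$. For real spectra and real errors, the corresponding threshold has order $\sigma/\sqrt n$.
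\end{abstract}

\section{Introduction}\label{sec:intro}

Iterative refinement starts from approximate eigenvectors $\widehat V$ and eigenvalues $\widehat D$ of a matrix $A$ and moves them to exact ones nearby. One therefore needs to know how large the scaled residual $Y=\widehat V^{-1}(A\widehat V-\widehat V\widehat D)$ may be before nearby eigenvectors cease to exist or can no longer be reached. Perturbation theory answers in terms of the eigenvalue gaps \cite{davis1970,stewart1990}. For large matrices this answer is restrictive. Among $n$ independent uniform points in the unit disc, a typical point has a neighbor at distance of order $n^{-1/2}$, and the smallest distance is of order $n^{-1}$. We show that for such a spectrum, and for any error chosen independently of it, most eigenpairs can be refined as long as $\|Y\|_2\le\theta/\sqrt{\ln n}$ with $\theta<1$ and $n$ is large.

Ogita and Aishima introduced an $\mathcal O(n^3)$ refinement of all eigenpairs of a symmetric matrix \cite{ogita2018,ogita2019}. Related iterations exist for Schur forms \cite{bujanovic2023} and for general diagonalizable matrices \cite{khouja2022,kenmoe2021}. Our starting point is the work of Terao \cite{terao2026}. There the non-Hermitian update is shown to leave a residual of at most $2\|Y\|_F^2/\mathrm{sep}$, where $\mathrm{sep}$ is the smallest gap between the updated eigenvalues, and the size of the attraction region is left open. The local analyses in this literature compare the error with the separation of eigenvalues or of clusters.

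Randomness in the \emph{perturbation} is known to improve on gap-based bounds \cite{orourke2018}. The closest model to ours is the non-Hermitian Rosenzweig--Porter ensemble, a random complex diagonal matrix plus a small Gaussian matrix. De Tomasi and Khaymovich \cite{detomasi2022} argued at a physical level of rigor that its eigenvectors are localized whenever the Gaussian part has polynomially small norm. A logarithm of the kind used here appears in their self-consistency equation. This ensemble and its extensions are studied in \cite{fyodorov2025,cipolloni2026}, where the perturbation again has independent entries. For an arbitrary matrix $Y$ with zero diagonal, Angel and Schechtman \cite{angel2015} solved the \emph{linear} equation $DE-ED=Y$ with $\|D\|_2\|E\|_F\le(\ln n+\mathcal O(1))^{1/2}\|Y\|_F$ by choosing a random planar diagonal $D$. This equation is the linearization behind the refinement step, and our dense result is a nonlinear counterpart of theirs. Finally, dense and sparse Gaussian noise are known to regularize the eigenvector condition number \cite{banks2021,shah2024}, while small diagonal noise fails to do so even for a Jordan block \cite{epperly2026}.

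Three obstacles separate the linear equation from the eigenvalue problem. First, the higher-order terms of the perturbation series reuse the same small denominators, so the series need not converge. Second, $Y$ has no randomness to average over. Third, an estimate at a fixed shift does not apply at an eigenvalue, which depends on all the random data. We deal with the first two by averaging the exact solution over one diagonal entry at a time. This idea comes from the decoupling method of Aizenman and Molchanov \cite{aizenman1993}. The inequality proved here carries a weight that depends on the whole vector, which gives both concentration and the exact constant. We deal with the third by a Lipschitz extension of the Schur complement, in the spirit of Lipschitz truncation \cite{acerbi1984}.

In the random model of Section~\ref{sec:notation} and its real analogue, we obtain the following.
\begin{itemize}
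\item A $\sin\Theta$ bound holds for most eigenpairs with the gap replaced by $\sigma/\sqrt{\ln n}$. For errors with at most $\Delta$ nonzeros per row and column and $\Delta$ large, the gap may be replaced by $\sigma/\sqrt{\eu\ln\Delta}$, which does not depend on $n$ (Theorem~\ref{thm:main}).
\item In the same range, a safeguarded Newton iteration refines these eigenpairs. Its residual bound halves at every step, and convergence is eventually quadratic.
\item In the same range, the full eigenbasis is polynomially conditioned with high probability (Theorem~\ref{thm:cond}).
\item The constants $1$ and $\eu$ in the two thresholds are optimal, and so is the dense angle bound (Theorem~\ref{thm:sharp}).
\item For real spectra and real errors, the threshold has order $\sigma/\sqrt n$ (Theorem~\ref{thm:real}).
\end{itemize}

Section~\ref{sec:notation} fixes the model. Section~\ref{sec:planar} contains the positive results for planar spectra, and Section~\ref{sec:sharp} the matching examples. Section~\ref{sec:real} treats real spectra, Section~\ref{sec:impl} counts operations, and Section~\ref{sec:conclusion} states the limits of the theory.

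\section{Problem setting and notation}\label{sec:notation}

Let $A\in\C^{n\times n}$, let $\widehat V$ be invertible, and let $\widehat D=\mathrm{diag}(\widehat d_1,\dots,\widehat d_n)$. Following \cite{terao2026}, we use the driving matrix $Y$ and set
\begin{equation}\label{eq:M}
Y:=\widehat V^{-1}(A\widehat V-\widehat V\widehat D),\qquad M:=\widehat V^{-1}A\widehat V=\widehat D+Y.
\end{equation}
In this basis the approximate eigenvectors are the coordinate vectors $e_j$. All angles and condition numbers refer to $M$. They coincide with those of $A$ when $\widehat V$ is unitary. A simple eigenvalue $\lambda$ has spectral projector $P_\lambda$ and condition number $\|P_\lambda\|_2$. We write $\kappa_V(M)$ for the infimum of $\|X\|_2\|X^{-1}\|_2$ over eigenvector matrices $X$. For a simple spectrum,
\begin{equation}\label{eq:kappa}
\max_\lambda\|P_\lambda\|_2\le\kappa_V(M)\le\sum_\lambda\|P_\lambda\|_2 .
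\end{equation}
For the upper bound, scale each column of $X$ to have the same norm as the corresponding row of $X^{-1}$ and use Frobenius norms.

In the \emph{planar model},
\begin{equation}\label{eq:model}
\widehat d_i=c_i+\sigma\xi_i,\qquad i=1,\dots,n,
\end{equation}
where $\sigma>0$ and the centers $c_i\in\C$ are arbitrary. The $\xi_i$ are independent, have densities at most $1/\pi$ on $\C$, and satisfy $\Prob(|\xi_i|>t)\le2\exp(-t^2/K^2)$ for some $K\ge1$ and all $t>0$. Examples are the uniform law on the unit disc and the standard complex Gaussian. The matrix $Y$ is deterministic. A random $Y$ independent of the $\xi_i$ is covered by conditioning. The model describes, for instance, a warm start: $\widehat V\widehat D\widehat V^{-1}$ is known and $A$ differs from it by a fixed matrix.

Let $\Delta\ge2$ be any upper bound on the number of nonzeros in each row and column of $Y$. The choice $\Delta=n$ is always allowed. For $0<\theta<\vartheta<1$, put
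\begin{equation}\label{eq:param}
L:=\min\{\ln n,\ \eu\ln\Delta\},\qquad
\eps:=\frac{\theta\sigma}{\sqrt L},\qquad
\nu:=\frac1{\sqrt{1-\vartheta^2}},
\end{equation}
where $\eu$ is Euler's number. A vector with $v_j=1$ satisfies $\sin\angle(v,e_j)<\vartheta$ exactly when $\|v\|_2<\nu$.

Arithmetic is exact, and in the proofs we rescale so that $\sigma=1$. We write $\|\cdot\|_s$ for the $\ell^s$ norm and the induced matrix norm, $B(z,r)$ for a closed disc, and $|\mathcal S|$ for the area of a set. Unless stated otherwise, $C$ denotes a constant that depends only on $\theta,\vartheta,K$ and may change from line to line. If $d$ has density at most $1/\pi$, then for all $\gamma\in\C$,
\begin{equation}\label{eq:basic}
\Prob(|d-\gamma|\le r)\le r^2,\qquad \E|d-\gamma|^{-b}\le\frac2{2-b}\quad(0\le b<2).
\end{equation}

\section{Refinement for planar spectra}\label{sec:planar}

\subsection{First-order derivation of the threshold}

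The following calculation only explains the scale and is not used in any proof. Let the $\widehat d_i$ be uniform on the unit disc. The first-order correction to $e_j$ has entries $y_{ij}/(\widehat d_j-\widehat d_i)$. Distances below $n^{-1/2}$ are rare, and the mean of $|\widehat d_j-\widehat d_i|^{-2}$ over larger distances is about $\int_{n^{-1/2}}^1t^{-2}\,2t\,dt=\ln n$. The correction should thus have norm at most about $\|Y\|_2\sqrt{\ln n}=\theta$. If successive orders were orthogonal and each gained this factor, the eigenvector would have squared norm $\sum_k\theta^{2k}=(1-\theta^2)^{-1}$, that is, $\sin\Theta=\theta$.

\subsection{Exact residual identity and the update}

Fix an index $j$, and let $M'$ be $M$ without row and column $j$. For $z$ outside the spectrum of $M'$, let $v(z)$ be the unique vector with
\begin{equation}\label{eq:v}
v_j(z)=1,\qquad \bigl((M-zI)v(z)\bigr)_i=0\quad(i\ne j).
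\end{equation}
Define $w(z)$ in the same way from $M^\T$, and set
\[
\Sigma(z):=e_j^\T Yv(z),\qquad f(z):=\widehat d_j-z+\Sigma(z).
\]
The rational functions $v,w,\Sigma$ do not depend on $\widehat d_j$.

\begin{proposition}[Exact residual and difference identities]\label{prop:identity}
\emph{Setup.} Let $z,z'$ lie outside the spectrum of $M'$.

\emph{Claim.} We have $\det(M-zI)=f(z)\det(M'-zI)$ and
\begin{gather}
(M-zI)v(z)=f(z)e_j,\qquad w(z)^\T(M-zI)=f(z)e_j^\T,\label{eq:res}\\
\Sigma(z)-\Sigma(z')=(z-z')\bigl(1-w(z)^\T v(z')\bigr).\label{eq:diff}
\end{gather}
In particular, $f'(z)=-w(z)^\T v(z)$.
\end{proposition}

\begin{proof}
The number $f(z)$ is the Schur complement of $M'-zI$ in $M-zI$. This gives the determinant formula and \eqref{eq:res}. Consequently $w(z)^\T(M-zI)v(z')=f(z)$ and $w(z)^\T(M-z'I)v(z')=f(z')$. Subtraction yields \eqref{eq:diff}.
\end{proof}

Among the shifts outside the spectrum of $M'$, define the open sets
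\[
\mathcal G:=\{z:\|v(z)\|_2<\nu,\ \|w(z)\|_2<\nu\},\qquad
\mathcal A:=\{z\in\mathcal G:|w(z)^\T v(z)-1|<1/9\}.
\]
Since $w(z)^\T v(z')-1=(w(z)-e_j)^\T(v(z')-e_j)$, the assumption $\|Y\|_2\le\eps$ gives
\begin{equation}\label{eq:lip}
|\Sigma(z)|\le\nu\eps,\qquad |\Sigma(z)-\Sigma(z')|\le(\nu^2-1)|z-z'|\qquad(z,z'\in\mathcal G).
\end{equation}

Algorithm~\ref{alg:refine} applies Newton's method to $f$, as in the implicit determinant method \cite{spence2005}. By \eqref{eq:res}, the new shift is the two-sided Rayleigh quotient $w^\T Mv/w^\T v$. We add one safeguard: a shift outside $\mathcal A$ is replaced by a random shift nearby.

\begin{algorithm}
\caption{Safeguarded refinement of the $j$th eigenpair}\label{alg:refine}
\begin{algorithmic}[1]
\Require $M=\widehat D+Y$, an index $j$, a bound $\eps\ge\|Y\|_2$, a parameter $\nu>1$
\Ensure Approximate eigenvalues $\zeta_k$ of $A$, with vectors $\widehat Vv(\zeta_k)$ and $w(\zeta_k)^\T\widehat V^{-1}$
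\State $z\gets\widehat d_j$, \ $h\gets\nu\eps$
\For{$k=0,1,2,\dots$}
\State $\zeta_k\gets z$
\While{$\zeta_k\notin\mathcal A$}
\State Draw $\zeta_k$ uniformly from $B(z,h)$
\EndWhile
\State $z\gets\zeta_k+f(\zeta_k)/\bigl(w(\zeta_k)^\T v(\zeta_k)\bigr)$
\State $h\gets|z-\zeta_k|/5$
\EndFor
\end{algorithmic}
\end{algorithm}

We call the index $j$ \emph{regular} if there is a point $\lambda\in\mathcal A$ such that
\begin{enumerate}
\item[(R1)] $f(\lambda)=0$ and $\|v(\lambda)-e_j\|_\infty<1$;
\item[(R2)] $|\Sigma(z)-\Sigma(\lambda)|\le|z-\lambda|/9$ for all $z\in\mathcal A\cap B(\lambda,2\nu\eps)$;
\item[(R3)] $|B(\lambda,r)\setminus\mathcal A|\le|B(\lambda,r)|/25$ for all $0<r\le2\nu\eps$.
\end{enumerate}

\begin{proposition}[Refinement at a regular index]\label{prop:regular}
\emph{Setup.} Let $\eps>0$, $\|Y\|_2\le\eps$ and $\nu=(1-\vartheta^2)^{-1/2}$. Let $j$ be regular, with associated point $\lambda$.

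\emph{Claims.}
\begin{enumerate}
\item The point $\lambda$ is a simple eigenvalue with $|\lambda-\widehat d_j|\le\nu\eps$ and $\|P_\lambda\|_2\le9\nu^2/8$. Its right and left eigenvectors both satisfy $\sin\angle(\cdot,e_j)<\vartheta$. Distinct regular indices give distinct eigenvalues.
\item Each step of Algorithm~\ref{alg:refine} uses at most two random draws in expectation. With $\widetilde v_k:=\widehat Vv(\zeta_k)$, almost surely
\[
|\zeta_k-\lambda|\le2\nu\eps\,2^{-k},\qquad
\|\widehat V^{-1}(A\widetilde v_k-\zeta_k\widetilde v_k)\|_2\le3\nu\eps\,2^{-k}\qquad(k\ge0).
\]
The vectors converge to the eigenvectors of $\lambda$. From some step onward no draws occur and $\zeta_k$ converges at least quadratically.
\end{enumerate}
\end{proposition}

\begin{proof}
Since $|f'(\lambda)|>8/9$, Proposition~\ref{prop:identity} shows that $\lambda$ is simple and that $P_\lambda=vw^\T/w^\T v$, evaluated at $\lambda$. The bounds in item 1 follow from $\lambda\in\mathcal A$ and \eqref{eq:lip}. By (R1), $j$ is the position of the unique largest entry of the right eigenvector. Hence the eigenvalue determines $j$.

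The first sampling disc lies in $B(\lambda,2\nu\eps)$ and has a quarter of its area. By (R3), a draw is rejected with probability at most $4/25$. Now let $\zeta_k\in\mathcal A$ and $0<r:=|\zeta_k-\lambda|\le2\nu\eps$. By (R2) and the definition of $\mathcal A$,
\[
f(\zeta_k)=-(1-\eta_1)(\zeta_k-\lambda),\qquad w(\zeta_k)^\T v(\zeta_k)=1+\eta_2,\qquad|\eta_1|,|\eta_2|\le\tfrac19 .
\]
The new shift therefore satisfies $|z-\lambda|=r|\eta_1+\eta_2|/|1+\eta_2|\le r/4$, and so $3r/20\le h\le r/4$. Thus $B(z,h)$ lies in $B(\lambda,r/2)$ and has at least $9/100$ of its area. A draw is rejected with probability at most $4/9$, and $|\zeta_{k+1}-\lambda|\le r/2$. If $r=0$, the iteration is stationary.

By \eqref{eq:res}, the residual norm equals $|f(\zeta_k)|\le10r/9$. Finally, $\mathcal A$ is open, so the iteration eventually coincides with Newton's method at a simple zero of the analytic function $f$.
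\end{proof}

\subsection{Averaging over one eigenvalue}

It remains to prove that most indices are regular. As a function of a single diagonal entry, $v(z)$ has one pole. The next proposition is the central estimate for vectors of this form.

\begin{proposition}[Weighted averaging inequality]\label{prop:onesite}
\emph{Setup.} Let $d$ have density at most $1/\pi$. Fix $\alpha,\beta\in\C$, indices $i\ne j$, and vectors $v^\circ,u$ with $v^\circ_j=u_i=1$ and $v^\circ_i=u_j=0$. Let $\ell\ge4$, $s\in\{2,\,2-2/\ell\}$, $a\ge1$ and $0<\delta\le1/2$. Define
\[
v:=v^\circ+\frac{\alpha}{d-\beta}u,\quad N:=\|v\|_s,\quad
p:=\frac{|v_i|^s}{N^s},\quad q:=|d|^sp,\quad g:=(N-a)_+ .
\]

\emph{Claims.} With $C$ absolute and $C_\delta$ depending only on $\delta$,
\begin{gather}
\E[gp]\le\frac{1+\delta}{1-\delta}\,\ell\,\E[gq]+C_\delta\E[Nq]+\mathbf 1_{\{s=2\}}\,C\ell\eu^{-\ell}\,\E N,\label{eq:onesite}\\
\Prob(p\ge\tau)\le C\,\E q/\tau\qquad(\tau>0).\label{eq:weak}
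\end{gather}
\end{proposition}

\begin{proof}
We may assume $\alpha\ne0$. Note that $3/2\le s\le2$. Put
\[
N^\circ:=\|v^\circ\|_s,\quad t(d):=|d-\beta|,\quad
\varrho(d):=\frac{\|(d-\beta)v^\circ+\alpha u\|_s}{N^\circ},\quad
r:=\varrho(\beta),\quad\kappa:=\frac{|\alpha|}{N^\circ}.
\]
By the triangle inequality, $\varrho$ is $1$-Lipschitz, $|\varrho-t|\le r$, and $\varrho(d)+\varrho(d')\ge|d-d'|$. The $i$th coordinate shows that $\varrho\ge\kappa$. If $\gamma$ minimizes $\varrho$, we obtain
\begin{equation}\label{eq:rho}
\varrho\ge\max\{\kappa,\ |d-\gamma|/2\},\qquad N=N^\circ\varrho/t,\qquad p=(\kappa/\varrho)^s .
\end{equation}
Set $\omega:=\varrho^{1-s}/t$, so that $Np=N^\circ\kappa^s\omega$. Write
\[
S:=\E\omega,\qquad T:=\E[\omega|d|^s],\qquad t_0:=t(0),\qquad\varrho_0:=\varrho(0).
\]
The event $|d|\ge1/2$ has probability at least $3/4$. On it, $t\le(1+2t_0)|d|$ and $\varrho\le(1+2\varrho_0)|d|$. Hence
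\begin{equation}\label{eq:lower}
T\ge\tfrac34(1+2t_0)^{-1}(1+2\varrho_0)^{1-s},\qquad
\E q\ge\tfrac34\kappa^s(1+2\varrho_0)^{-s}.
\end{equation}

We first prove \eqref{eq:weak}. If $\varrho_0\le2$, then \eqref{eq:basic} and \eqref{eq:rho} give
\[
\Prob(p\ge\tau)\le\min\{1,(2\kappa\tau^{-1/s})^2\}\le4\kappa^s/\tau\le C\,\E q/\tau .
\]
If $\varrho_0>2$, then $p\le(2\kappa/\varrho_0)^s\le C\,\E q$ for $|d|\le1$, while $p\le q$ for $|d|>1$. Thus $\E p\le C\,\E q$, and Markov's inequality applies. For \eqref{eq:onesite} we distinguish two cases.

\emph{Case 1: $\max\{t_0,\varrho_0\}\ge\delta^2$.} We have
\[
\E[t^{-1};|d|\le\tfrac12]\le C(1+2t_0)^{-1},\qquad
\E[\varrho^{1-s};|d|\le\tfrac12]\le C(1+2\varrho_0)^{1-s}.
\]
Each bound follows from \eqref{eq:basic} and \eqref{eq:rho} when the value at the origin is at most $1$, and from the Lipschitz property otherwise. On the disc $|d|\le\delta^2/2$, one of the two integrands satisfies its bound pointwise with constant $C_\delta$, namely one for which $t_0$ or $\varrho_0$ is at least $\delta^2$. By \eqref{eq:lower}, $\E[\omega;|d|\le\delta^2/2]\le C_\delta T$. Outside this disc, $\omega\le C_\delta\omega|d|^s$. Therefore $S\le C_\delta T$, and $\E[gp]\le\E[Np]\le C_\delta\E[Nq]$.

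\emph{Case 2: $t_0,\varrho_0<\delta^2$.} Now $r\le t_0+\varrho_0\le1/2$ and $T\ge1/3$. Since $\varrho+t\ge r$, we have $\omega\le(2/r)^{s-1}t^{-1}+(2/r)\varrho^{1-s}$. If $t\le2r$, then $|d-\gamma|\le6r$, and integration in polar coordinates about $\beta$ and $\gamma$ gives $\E[\omega;t\le2r]\le Cr^{2-s}\le C$. If $t>2r$, then $\omega\le t^{-s}(1+2r/t)$, and
\[
\E[rt^{-s-1};t>2r]\le2r\int_{2r}^\infty x^{-s}\,dx\le C,\qquad
\E[t^{-s};t>2r]\le1+\ln r^{-2}.
\]
Together with \eqref{eq:basic}, and with $2/0=\infty$, these estimates give
\begin{equation}\label{eq:S}
S\le\min\Bigl\{\frac2{2-s},\ \ln r^{-2}\Bigr\}+C,\qquad
\E\bigl[\omega\min\{1,r/t\}\bigr]\le C .
\end{equation}

Let $\psi:=(1-a/N)_+$ and $\psi^\circ:=(1-a/N^\circ)_+$, so that $g=N\psi$. Then
\[
|\psi-\psi^\circ|\le\frac{|N-N^\circ|}{\max\{N,N^\circ\}}\le\min\{1,r/t\},
\]
and hence $\E[\psi\omega]\le\psi^\circ S+C$. On the event $|d|\ge\delta$, both $t$ and $\varrho$ are at most $(1+\delta)|d|$. Using $\E t^{-1}\le2$, we get
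\[
(1+\delta)^2\,\E[\psi\omega|d|^s]\ge\E[\psi;|d|\ge\delta]\ge(1-\delta^2)\psi^\circ-2r .
\]
Since $rS\le C$ by \eqref{eq:S}, it follows that
\begin{equation}\label{eq:core}
\E[\psi\omega]\le\frac{1+\delta}{1-\delta}\,S\,\E[\psi\omega|d|^s]+C .
\end{equation}
If $s=2-2/\ell$ or $r^2\ge\eu^{-\ell}$, then $S\le\ell+C$. Multiplying \eqref{eq:core} by $N^\circ\kappa^s$ and using $\psi\le1$ and $T\ge1/3$ gives \eqref{eq:onesite}.

Otherwise $s=2$ and $\kappa^2\le r^2<\eu^{-\ell}$, so
\[
\E[gp]\le N^\circ\kappa^2S\le N^\circ r^2(\ln r^{-2}+C)\le C\ell\eu^{-\ell}N^\circ .
\]
For $|d|\ge1/2$ we have $\varrho/t\ge(|d|-\frac14)/(|d|+\frac14)\ge\frac13$. Hence $N^\circ\le4\,\E N$, and \eqref{eq:onesite} holds again.
\end{proof}

\subsection{Estimate at a fixed shift}

\begin{proposition}[Norm bound at a fixed shift]\label{prop:shift}
\emph{Setup.} Assume the planar model, \eqref{eq:param}, and $\|Y\|_2\le\eps$. Let $L$ be sufficiently large in terms of $\theta$ and $\vartheta$. Fix $j$ and $z\in\C$.

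\emph{Claim.} We have
\[
\E\|v(z)\|_2\le C,\qquad
\Prob\bigl(\|v(z)\|_2\ge\nu\ \text{ or }\ \|v(z)-e_j\|_\infty\ge1\bigr)\le C/L .
\]
The same bounds hold for $w(z)$.
\end{proposition}

\begin{proof}
The assumptions are invariant under transposition, so it suffices to treat $v=v(z)$. A principal minor of $M-zI$ is a product of successive Schur complements. Each factor is a new variable $\widehat d_i$ minus a function of the earlier ones. By \eqref{eq:basic}, every such minor is almost surely nonzero and has a finite moment of order $-3/2$. All positive moments of the $\widehat d_i$ are finite, so Cramer's rule and H\"older's inequality give $\E\|v\|_1<\infty$.

Fix $\theta_1\in(\theta,\vartheta)$ and a small $\delta>0$. If $L=\ln n$, take $s=2$ and $\ell=(1+\delta)L$. Then $\ell\|Y\|_2^2\le(1+\delta)\theta^2$ and $n\ell\eu^{-\ell}\le C_\delta/L$. Otherwise take $\ell=\ln\Delta$ and $s=2-2/\ell$. Since $\|Y\|_1\le\sqrt\Delta\,\eps$, the Riesz--Thorin theorem gives
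\[
\ell\,\|Y\|_s^s\le\ell\,\eps^s\Delta^{1-s/2}=\eu\ell\,\eps^s=\theta^2(\eu\ell/\theta^2)^{1/\ell},
\]
which tends to $\theta^2$ as $L\to\infty$. In both cases we can fix $\delta$ so that, for large $L$,
\begin{equation}\label{eq:subcrit}
\frac{1+\delta}{1-\delta}\,\ell\,\|Y\|_s^s\le\theta_1^2 .
\end{equation}
Fix $a$ with $(1-\theta_1^2)^{-1/2}<a<\nu$. For large $L$ we have $1-a^{-s}\ge\theta_1^2+c$ with a constant $c>0$.

Let $i\ne j$ and condition on all diagonal entries except $\widehat d_i$. Let $v^\circ$ and $u$ solve the equations $((M-zI)x)_k=0$ for $k\ne i,j$, with $(x_j,x_i)=(1,0)$ and $(0,1)$, respectively. These vectors do not depend on $\widehat d_i$, and $v=v^\circ+v_iu$. Row $i$ of \eqref{eq:v} gives
\[
v_i=\frac{\alpha}{d-\beta},\qquad d=\widehat d_i-z,\quad\alpha=-(Yv^\circ)_i,\quad\beta=-(Yu)_i .
\]
Proposition~\ref{prop:onesite} thus applies, with the same $N=\|v\|_s$ and $g=(N-a)_+$ for every $i$. Denote its other quantities by $p_i$ and $q_i$. Since $(\widehat d_i-z)v_i=-(Yv)_i$,
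\begin{equation}\label{eq:sums}
\sum_{i\ne j}p_i=1-N^{-s},\qquad\sum_{i\ne j}q_i\le\|Y\|_s^s .
\end{equation}
We take full expectations in \eqref{eq:onesite} and sum over $i$. As $g$ vanishes for $N\le a$, and $\|Y\|_s^s\le C/L$ by \eqref{eq:subcrit},
\[
(\theta_1^2+c)\,\E g\le\E[g(1-N^{-s})]\le\theta_1^2\,\E g+\frac CL\,(a+\E g).
\]
Since $\E g$ is finite, we conclude that $\E g\le C/L$ for large $L$. Hence $\E N\le C$ and $\Prob(N\ge\nu)\le C/L$, and we recall that $\|v\|_2\le N$. If $N<\nu$ and $|v_i|\ge1$, then $p_i\ge\nu^{-2}$. By \eqref{eq:weak} and \eqref{eq:sums}, this happens for some $i\ne j$ with probability at most $C/L$.
\end{proof}

\subsection{The gap-free estimate and the attraction region}

We use two standard inequalities in the plane \cite{evans2015,stein1970}. If $F\ge0$ and $F^*(z)$ is the supremum of the averages of $F$ over discs centered at $z$, then $|\{F^*>\tau\}|\le C\tau^{-1}\int F$. If $H$ is Lipschitz and $r=|z-\lambda|$, then Morrey's inequality states that
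\begin{equation}\label{eq:morrey}
|H(z)-H(\lambda)|\le Cr\Bigl(\frac1{\pi r^2}\int_{B(\lambda,r)}|\nabla H|^4\Bigr)^{1/4}.
\end{equation}

\begin{theorem}[Gap-free $\sin\Theta$ bound and convergence of refinement]\label{thm:main}
\emph{Setup.} Fix $0<\theta<\vartheta<1$ and assume the planar model. Let $L=\min\{\ln n,\eu\ln\Delta\}$ be sufficiently large in terms of $\theta,\vartheta,K$. Let $Y$ be any fixed matrix with at most $\Delta$ nonzeros per row and column and
\[
\|Y\|_2\le\theta\sigma/\sqrt L .
\]

\emph{Claim.} Each index $j$ is regular with probability at least $1-CL^{-1}\ln L$. If $|\xi_j|\le K$ almost surely, the probability is at least $1-C/L$.

\emph{Interpretation.} By Proposition~\ref{prop:regular}, all but an expected fraction $CL^{-1}\ln L$ of the indices correspond to distinct simple eigenvalues with bounded condition numbers. Their right and left eigenvectors satisfy $\sin\angle(\cdot,e_j)<\vartheta$, and Algorithm~\ref{alg:refine} converges to them.
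\end{theorem}

\begin{proof}
Take $L$ so large that $3\nu\eps<1$. Let $R\ge1$ and $\Omega_k:=B(c_j,R+k)$. Let $\mathcal B$ consist of the points $z\in\Omega_2$ such that $z\notin\mathcal G$ or $\|v(z)-e_j\|_\infty\ge1$. Proposition~\ref{prop:shift} and Fubini's theorem give
\begin{equation}\label{eq:area}
\E|\mathcal B|\le CR^2/L .
\end{equation}
Now condition on all $\widehat d_i$ with $i\ne j$. This fixes $\Sigma$, $\mathcal G$, $\mathcal A$ and $\mathcal B$.

\emph{Step 1: extension.} By \eqref{eq:lip}, the real and imaginary parts of $\Sigma|_{\mathcal G}$ extend to Lipschitz functions on $\C$. Projecting the values onto $B(0,\nu\eps)$ gives an extension that is $C$-Lipschitz and bounded by $\nu\eps$. Multiply it by a $1$-Lipschitz function $\chi:\C\to[0,1]$ that equals $1$ on $\Omega_1$ and $0$ outside $\Omega_2$, and call the product $H$. Then $H$ is $C$-Lipschitz, $|H|\le\nu\eps$, and $H=\Sigma$ on $\mathcal G\cap\Omega_1$.

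\emph{Step 2: the gradient is small on average.} Since $\Sigma$ is holomorphic on the open set $\mathcal G$, we have $|\bar\partial H|=|\Sigma\,\bar\partial\chi|\le\nu\eps$ almost everywhere on $\mathcal G$. On $\mathcal B$ we use $|\bar\partial H|\le C$. As $H$ has compact support, Plancherel's theorem gives $\int|\partial H|^2=\int|\bar\partial H|^2$. Hence
\begin{equation}\label{eq:F}
F:=\mathbf 1_{\mathcal B}+|\partial H|^2+|\bar\partial H|^2\qquad\text{satisfies}\qquad\int F\le C\bigl(|\mathcal B|+R^2/L\bigr).
\end{equation}
For a small constant $\tau>0$ chosen below, put $\mathcal X:=\mathcal B\cup\{F^*>\tau\}$ and $\Phi(z):=z-H(z)$. Since $\Phi$ is $C$-Lipschitz, $|\Phi(\mathcal X)|\le C|\mathcal X|\le C\tau^{-1}\int F$.

\emph{Step 3: the eigenvalue.} Suppose that $\widehat d_j\in\Omega_0\setminus\Phi(\mathcal X)$. The map $z\mapsto\widehat d_j+H(z)$ sends $B(\widehat d_j,\nu\eps)$ to itself, so it has a fixed point $\lambda$ by Brouwer's theorem. Then $\Phi(\lambda)=\widehat d_j$, and therefore $\lambda\notin\mathcal X$. The disc $B(\lambda,2\nu\eps)$ lies in the interior of $\Omega_1$. Thus $\lambda\in\mathcal G$ and $H(\lambda)=\Sigma(\lambda)$, and (R1) follows.

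We have $|\nabla H|^4\le CF$ and $F^*(\lambda)\le\tau$. If $\tau$ is small enough in terms of $\nu$, then \eqref{eq:morrey} yields $|H(z)-H(\lambda)|\le|z-\lambda|/10$ for all $z$. This proves (R2). It also gives $|1-w(\lambda)^\T v(\lambda)|=|\Sigma'(\lambda)|\le1/10$, so $\lambda\in\mathcal A$. A point of $B(\lambda,2\nu\eps)\setminus\mathcal A$ either lies in $\mathcal B$ or satisfies $|\partial H|=|\Sigma'|\ge1/9$. In both cases $F\ge1/81$ there. Hence (R3) holds once $81\tau\le1/25$, and $j$ is regular.

\emph{Step 4: the probability.} The variable $\widehat d_j$ is independent of the conditioning and has density at most $1/\pi$. By \eqref{eq:area} and \eqref{eq:F},
\[
\Prob(j\text{ is not regular})\le\Prob(|\xi_j|>R)+CR^2/L .
\]
Take $R=K\sqrt{\ln L}$ in general, and $R=K$ in the bounded case.
\end{proof}

\begin{remark}
Two restrictions in Theorem~\ref{thm:main} are necessary already for uniform points in the unit disc. First, let $Y$ be a direct sum of blocks $\left(\begin{smallmatrix}0&0\\ \eps&0\end{smallmatrix}\right)$. Index $1$ is not regular when $|\widehat d_1-\widehat d_2|<\eps/\nu$, so an exceptional fraction of order $1/L$ does occur. Second, $Y$ cannot be allowed to depend on $\widehat D$. A fixed fraction of the points form disjoint pairs at distance at most $n^{-1/2}$, and an error of norm $\mathcal O(n^{-1/2})$ turns all these pairs into Jordan blocks.
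\end{remark}

\subsection{Conditioning of the full eigenbasis}

The next bound includes the exceptional eigenvalues. Its proof uses a complex version of rank-one spectral averaging \cite{simon1986}.

\begin{theorem}[Polynomial conditioning below the threshold]\label{thm:cond}
\emph{Setup.} Assume the setup of Theorem~\ref{thm:main}.

\emph{Claim.} The spectrum of $M$ is almost surely simple, and $\kappa_V(M)\le n^6$ with probability at least $1-Cn^{-1/2}\ln n$.
\end{theorem}

\begin{proof}
The discriminant of the characteristic polynomial is a polynomial in the $\widehat d_i$. It is nonzero when these are far apart, so the spectrum is almost surely simple. Let $\Omega:=\bigcup_iB(c_i,K\sqrt{2\ln n}+1)$. Then $|\Omega|\le Cn\ln n$, and by the Bauer--Fike theorem $\Omega$ contains the spectrum with probability at least $1-2/n$.

Fix $j$ and put $\phi(z):=z-\Sigma(z)$, so that $\phi'=w^\T v$. For a simple eigenvalue, $(P_\lambda)_{jj}$ is a nonzero multiple of $\det(M'-\lambda I)$. If it does not vanish, Proposition~\ref{prop:identity} gives $\phi(\lambda)=\widehat d_j$ and $P_\lambda=v(\lambda)w(\lambda)^\T/\phi'(\lambda)$. We integrate first over $\widehat d_j$ and substitute $\widehat d_j=\phi(z)$, which has Jacobian $|\phi'|^2$. This gives
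\begin{align*}
\E\sum_{\lambda\in\Omega}|(P_\lambda)_{jj}|^{3/2}\|P_\lambda\|_2^{1/2}
&=\E\sum_{z\in\Omega:\ \phi(z)=\widehat d_j}\frac{(\|v(z)\|_2\|w(z)\|_2)^{1/2}}{|\phi'(z)|^2}\\
&\le\frac1\pi\int_\Omega\E\,(\|v\|_2\|w\|_2)^{1/2}\le C|\Omega|,
\end{align*}
where the last step uses Proposition~\ref{prop:shift} and the Cauchy--Schwarz inequality. Since $\operatorname{tr}P_\lambda=1$, we have $\sum_j|(P_\lambda)_{jj}|^{3/2}\ge n^{-1/2}$. Summing over $j$ yields
\[
\E\sum_{\lambda\in\Omega}\|P_\lambda\|_2^{1/2}\le Cn^{5/2}\ln n .
\]
By \eqref{eq:kappa}, $\kappa_V(M)\le(\sum_\lambda\|P_\lambda\|_2^{1/2})^2$. Markov's inequality completes the proof.
\end{proof}

\section{Sharpness of the thresholds}\label{sec:sharp}

The extremal errors are block shifts, for which each order of the perturbation series meets new denominators. In the sparse case the series is indexed by a tree. The factor $\eu$ then comes from optimizing a fractional moment, as does the factor $\eu$ in Anderson's estimate of the critical disorder \cite{anderson1958,schenker2015}.

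We use the Hammersley--Kingman--Biggins theorem \cite{biggins1976} in the following form. Give the edges of the $\Delta$-ary tree independent copies of a real random variable $X$, and suppose that $\varphi(b):=\Delta\,\E\eu^{bX}$ is finite for some $b>0$. Then the largest sum along a path of length $l$ from the root, divided by $l$, converges almost surely to $\inf_{b>0}b^{-1}\ln\varphi(b)$.

\begin{theorem}[Optimality of the constants]\label{thm:sharp}
\emph{Setup.} Let the $\widehat d_i$ be independent and uniform on the unit disc. Fix $\theta>0$ and $0<\eta<1$.

\emph{Claims.} In each of the following cases there is a deterministic $Y$ for which the stated event has probability at least $1-\eta$.
\begin{enumerate}
\item Let $n$ be large. Then $\|Y\|_2=\theta/\sqrt{\ln n}$, and for at least $(1-\eta)n$ indices $j$, every right eigenvector $v$ of $M$ satisfies $\sin^2\angle(v,e_j)\ge\min\{\theta^2,1\}-\eta$.
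\item Let $\theta>1$ and $0<\alpha<1-\theta^{-2}$, and let $n$ be large. Then $\|Y\|_2=\theta/\sqrt{\ln n}$, and at least $(1-\eta)n$ eigenvalues have condition number at least $\exp(n^\alpha)$.
\item Let $\theta>1$, let $\Delta$ be a large fixed integer, and let $n=m\Delta^{m-1}$ with $m$ large. Then $Y$ has at most $\Delta$ nonzeros per row and column, $\|Y\|_2=\theta/\sqrt{\eu\ln\Delta}$, and at least $(1-\eta)n$ eigenvalues have condition number at least $n^c$, where $c=c(\theta,\eta,\Delta)>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $L=\ln n$ in items 1 and 2 and $L=\eu\ln\Delta$ in item 3, and put $\eps=\theta/\sqrt L$. Split the indices into $m$ blocks of size $k=\lfloor n/m\rfloor$ and fewer than $m$ leftover indices. The only nonzero blocks of $Y$ are $Y_{l+1,l}=\eps U_l$ with $U_l$ unitary. Then $\|Y\|_2=\eps$, and the eigenvalues of $M$ are the $\widehat d_i$, which are almost surely distinct.

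Let $j$ lie in block $l_0$ and put $z=\widehat d_j$. The right eigenvector $v$ for $z$ vanishes on the earlier blocks and on the leftover indices. Its other blocks are
\begin{equation}\label{eq:chain}
v^{(l_0)}=e_j,\qquad v^{(l+1)}=\eps(zI-\widehat D_{l+1})^{-1}U_lv^{(l)}\quad(l_0\le l<m).
\end{equation}
The left eigenvector equals $e_j$ on block $l_0$ and vanishes on the later blocks. Hence $\|P_z\|_2\ge\|v\|_2$.

By Markov's inequality, it suffices to bound the expected exceptional fraction by $\eta^2$. We may do this for random $U_l$ and then fix a realization. Put $\eta':=\eta^3/2$. We consider only indices with $m-l_0\ge\eta'm$ and $|z|\le1-1/L$. Below, $m\to\infty$ and $m=o(n)$, so this discards an expected fraction of at most $\eta'+2/L+o(1)$.

\emph{Dense errors.} Let the $U_l$ be independent Haar unitary matrices. Given $z$ and the earlier steps of \eqref{eq:chain}, the direction of $U_lv^{(l)}$ is uniform. With independent standard exponential variables $g_i$ indexed by block $l+1$, we can therefore write
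\[
\frac{|v^{(l+1)}_i|^2}{\|v^{(l)}\|_2^2}=\eps^2\,\frac{g_i\,|z-\widehat d_i|^{-2}}{\sum_{i'}g_{i'}} .
\]
The variables $X_i:=\min\{|z-\widehat d_i|^{-2},k\}$ satisfy $\E X_i\ge\ln k-2\ln L$ and $\E X_i^2\le2k$. Thus $k^{-1}\sum g_iX_i$ has variance at most $4$, and $k^{-1}\sum g_i$ has variance $1/k$. By \eqref{eq:basic}, the probability that some $g_i|z-\widehat d_i|^{-2}$ exceeds $k\sqrt L$ is at most $L^{-1/2}$. In our choices $k$ is at least a fixed positive power of $n$. Chebyshev's inequality then shows that, with probability $1-\mathcal O(L^{-1/2})$,
\begin{equation}\label{eq:typical}
\|v^{(l+1)}\|_2^2\ge\eps^2(\ln k-3\sqrt L)\|v^{(l)}\|_2^2,\qquad
\|v^{(l+1)}\|_\infty^2\le2\theta^2L^{-1/2}\|v^{(l)}\|_2^2 .
\end{equation}

For item 1, take $m=\lceil\ln L\rceil$. With probability $1-o(1)$, all steps satisfy \eqref{eq:typical}. In that case $\|v\|_2^2\ge\sum_{0\le l\le\eta'm}(\theta^2-o(1))^l$, and
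\[
\max_i\frac{|v_i|^2}{\|v\|_2^2}\le(1-\theta^2)_++o(1).
\]
Such an eigenvector satisfies the claimed inequality for every coordinate vector. The other eigenvectors form an expected fraction of at most $\eta'+o(1)$, and each of them violates the inequality for at most $1/\eta$ indices. This proves item 1.

For item 2, take $m=\lfloor n^{\alpha'}\rfloor$ with $\alpha<\alpha'<1-\theta^{-2}$. A step satisfying \eqref{eq:typical} multiplies the squared norm by at least a constant $\mu>1$. Every step multiplies it by at least $\eps^2/4$. By Markov's inequality, with probability $1-o(1)$ at most $mL^{-1/4}$ steps violate \eqref{eq:typical}. For large $n$ we then have
\[
\ln\|v\|_2^2\ge(\eta'-L^{-1/4})\,m\ln\mu-mL^{-1/4}\ln(4/\eps^2)\ge2n^\alpha .
\]

\emph{Sparse errors.} Identify each block with $(\C^\Delta)^{\otimes(m-1)}$. Let $U_l$ apply the unitary discrete Fourier transform of order $\Delta$ to the $l$th factor. Each step of \eqref{eq:chain} changes a different digit of the index, so the indices reached from $j$ form a $\Delta$-ary tree. Given $z$, the numbers $\ln|v_i|^2$ are sums along its paths, with independent increments distributed as $X=\ln(\eps^2\Delta^{-1}|z-\widehat d|^{-2})$. Here $\varphi(b)=\infty$ for $b\ge1$. For $0<b<1$ it is finite, and integration over $B(z,1/L)$ gives
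\[
\varphi(b)\ge\eps^2\,\frac{(\Delta/L^2)^{1-b}}{1-b}\ge\eu\,\eps^2\ln(\Delta/L^2)\ge\mu>1
\]
for large $\Delta$. We used $\eps\le1$ and $\eu^x\ge\eu x$. The limiting speed in the theorem quoted above is thus at least $\ln\mu$. By dominated convergence in $z$, the retained indices satisfy $\|v\|_2^2\ge\mu^{\eta'm/2}$ with probability tending to $1$ as $m\to\infty$. Since $n\le\Delta^{2m}$, item 3 follows when $\Delta$ is so large that $\eta'+2/L<\eta^2$.
\end{proof}

\section{Real spectra}\label{sec:real}

The logarithmic threshold depends on the spectrum being two-dimensional. On the real line the same method gives a smaller threshold, which is still $\sqrt n$ times the typical gap of $n$ uniform points. In this section the shifts are real. Discs and areas are replaced by intervals and lengths in Algorithm~\ref{alg:refine} and in (R1)--(R3). Proposition~\ref{prop:regular} remains valid, because the area ratios in its proof are replaced by their larger square roots.

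\begin{theorem}[Threshold for real spectra]\label{thm:real}
\emph{Setup.} In \eqref{eq:model}, let the $c_i$ be real, and let the $\xi_i$ be independent real variables with $|\xi_i|\le K$ and densities at most $1/2$. Let $Y$ be any fixed real matrix, symmetric or not, with $\|Y\|_2\le\eps:=\theta\sigma/\sqrt n$, where $\theta>0$. Let $0<\vartheta\le1/4$.

\emph{Claims.}
\begin{enumerate}
\item Each index is regular with probability at least $1-C\theta/\vartheta^2$, where $C$ depends only on $K$.
\item Let the $\widehat d_i$ be uniform on $[-\sigma,\sigma]$, let $n$ run through the powers of two, and let $\theta=\theta_n\to\infty$. There is a real nonsymmetric $Y$ of norm $\eps$ such that, for each $j\le n/2$, the smallest angle between $e_j$ and a right eigenvector tends to $\pi/2$ in probability.
\end{enumerate}
\end{theorem}

\begin{proof}
For item 1 we may assume $\theta\le1/4$, so that $3\nu\eps<1$. Use the notation of the proof of Proposition~\ref{prop:onesite} with $s=2$. The relations \eqref{eq:rho} do not depend on the law of $d$, and \eqref{eq:lower} holds with $1/2$ in place of $3/4$. If $\varrho_0\le2$, then
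\[
\E p\le\frac12\int_{\mathbb R}\frac{\kappa^2\,dx}{\max\{\kappa,|x|/2\}^2}=4\kappa\le C(\E q)^{1/2}.
\]
If $\varrho_0>2$, then $\E p\le\min\{1,C\,\E q\}$ as before, and the same bound follows. By \eqref{eq:sums} and the Cauchy--Schwarz inequality, for every real $z$,
\[
\E\sin^2\angle(v(z),e_j)=\sum_{i\ne j}\E p_i\le C\sqrt n\,\eps=C\theta .
\]
The same holds for $w(z)$. Hence $\Prob(z\notin\mathcal G)\le C\theta/\vartheta^2$.

Since $\nu^2-1\le1/15$, we have $\mathcal A=\mathcal G$. For $\lambda\in\mathcal G$ the norm condition in (R1) is automatic, and (R2) follows from \eqref{eq:lip}. Repeat the proof of Theorem~\ref{thm:main} on the line with $R=K$, a real extension $H$, $F=\mathbf 1_{\mathcal B}$ and $\tau=1/25$. No gradient estimate is needed. The fixed point satisfies (R1) and (R3), and the failure probability is at most $C\,\E|\mathcal B|\le C\theta/\vartheta^2$.

For item 2, use the construction of Theorem~\ref{thm:sharp} with two blocks and a normalized Hadamard matrix $U_1$. For $j\le n/2$, only the eigenvector \eqref{eq:chain} has a nonzero $j$th entry. It satisfies
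\[
\|v\|_2^2\ge2\theta^2n^{-2}\Big/\min_{i>n/2}|\widehat d_j-\widehat d_i|^2 .
\]
The minimal distance is $\mathcal O(1/n)$ in probability, so $\|v\|_2\to\infty$ in probability.
\end{proof}

\section{Computational realization}\label{sec:impl}

Forming $M$ and reducing it unitarily to Hessenberg form costs $\mathcal O(n^3)$ operations and is done once. For a given shift, $v(z)$ and $f(z)$ solve
\[
\begin{bmatrix}M-zI&-e_j\\ e_j^\T&0\end{bmatrix}
\begin{bmatrix}v\\ f\end{bmatrix}=\begin{bmatrix}0\\1\end{bmatrix}.
\]
This system is nonsingular exactly when $z$ is not an eigenvalue of $M'$. In the Hessenberg basis, $\mathcal O(n)$ plane rotations make it triangular, and the transposed system yields $w(z)$. One evaluation, including the test $z\in\mathcal A$, therefore costs $\mathcal O(n^2)$ operations. A sweep of one evaluation per index costs $\mathcal O(n^3)$, the same order as a step of \cite{terao2026}. Level-3 BLAS methods for Hessenberg systems with many shifts are described in \cite{schwarz2022}.

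The regular indices need not be known in advance. To carry out $k$ steps, allow $9k$ evaluations per index. At a regular index each draw is accepted with probability at least $1/2$. By Hoeffding's inequality, the allowance suffices except with probability $\eu^{-2k}$. The total cost is $\mathcal O(kn^3)$, and $|f(\zeta_k)|$ gives the residual of each accepted iterate. In the limit, $I-\sum P_\lambda$, with the sum over the distinct refined eigenvalues, projects onto the invariant subspace of the remaining ones. These can be treated as a single cluster by the projected re-diagonalization of \cite{terao2026}.

\section{Conclusion}\label{sec:conclusion}

For independent planar eigenvalues and an error independent of them, the quantity that governs most eigenvectors is $\sigma/\sqrt{\ln n}$ rather than the eigenvalue gap. For sparse errors it is $\sigma/\sqrt{\eu\ln\Delta}$. Below these thresholds, most approximate eigenvectors obey a $\sin\Theta$ bound and can be refined by a safeguarded Newton iteration, and the full eigenbasis is polynomially conditioned. Above the dense threshold, a fixed error can make most approximate eigenvectors nearly orthogonal to all exact ones. Above either threshold, it can make most eigenvalues ill-conditioned.

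The results have definite limits. The planar theorems require large $L$, and we have not estimated how large or run numerical experiments. Rounding errors of an actual eigensolver need not be independent of the spectrum. Sharpness is not established when $\ln\Delta$ is comparable to $\ln n$ and $\Delta$ is much smaller than $n$. Finally, convergence is proved in exact arithmetic for Algorithm~\ref{alg:refine}, which uses shifted solves. Whether the first-order update of \cite{terao2026}, combined with a suitable cluster treatment, reaches the same threshold remains open.

\end{document}
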